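# Safe Data-Driven Decisions Are Soft Robust: A Finite-Sample Characterization for Affine Payoffs on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule that turns $n$ independent observations into a decision is *safe with exponent $t$* if, under every distribution and for every $z\ge0$, its decision has expected payoff below $-z$ with probability at most $e^{-t(z)}$. We show that this requirement forces soft robustness in the sense of Ben-Tal, Bertsimas, and Brown. Suppose payoffs are affine in $d$ uncertain parameters and bounded below, and the convex hull of the parameter set is a polyhedron given by $m$ inequalities. Then, with probability $1-\eta$, the decision of any safe rule is soft robust for relative entropy balls of radii $s(z)/n$ around the empirical distribution, provided $t-s$ exceeds $\log(1/\eta)$ plus a term of order $d\log(2+m+d+t)$. Conversely, all soft robust decisions are safe, with a loss of the same order in the exponent. Both statements hold at every sample size, and neither loss depends on $n$ or on the distribution. For bounded concave payoffs we prove a corresponding optimality theorem for the probability of reaching a fixed convex target. Finally, we give an allocation problem in which, under the same safety requirement, soft robustness earns a return bounded away from zero and every standard robust model earns an exponentially small one.

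*Subject classifications:* robust optimization; ambiguity; data-driven decisions; relative entropy; portfolio optimization.

## 1. Introduction

A decision maker who does not know the distribution of an uncertain parameter $u$ can protect a payoff $f(x,u)$ in more than one way. The standard robust approach fixes a set $\mathcal Q$ of distributions and requires

$$\inf_{Q\in\mathcal Q}\mathbb E_Q[f(x,u)]\ge0. \tag{1}$$

Ben-Tal, Bertsimas, and Brown (2010) introduced the *soft robust approach*, which takes a growing family of sets and requires

$$\inf_{Q\in\mathcal Q(z)}\mathbb E_Q[f(x,u)]\ge -z\qquad\forall z\ge0. \tag{2}$$

They connected (2) to convex risk measures and showed that it is little harder to handle than (1). Their paper opens by asking where the sets of distributions should come from. It closes by asking whether statistical theory can identify the out-of-sample benefits of softness in asset allocation.

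We address both questions by starting from a requirement that mentions no ambiguity set. For each loss level $z$, the decision maker states a tolerable probability $e^{-t(z)}$ that the data lead to a decision whose true expected payoff is below $-z$. Any rule meeting these bounds under all distributions is called *safe*. It may be randomized or discontinuous, and it need not come from an optimization model.

Our main result, Theorem 2.1, is that safe rules have almost no choice but to be soft robust. It applies to affine payoffs that are bounded below on a polyhedral parameter set, which includes long-only asset allocation with arbitrarily heavy-tailed returns of finite mean. With high probability, the very decision that a safe rule returns satisfies (2), where $\mathcal Q(z)$ is a relative entropy ball of radius nearly $t(z)/n$. In the other direction, every decision satisfying (2) with slightly larger radii is safe. The statistical requirement therefore determines the form of the constraint, the divergence, and the radii.

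For general concave payoffs, a safe rule's own decision need not be soft robust. We prove instead that, with high probability, no safe rule reaches a given convex target when the soft robust model cannot (Theorem 2.2). This holds in any dimension. In finite dimension, an averaged soft robust solution reaches the target safely whenever the model can (Theorem 3.1). Proposition 4.1 shows that (1) has no such optimality property, however its set is built from the data.

The closest earlier work is that of Van Parys, Mohajerin Esfahani, and Kuhn (2021). For a single guarantee whose failure probability decays exponentially as $n\to\infty$, they show that relative entropy robustness is the least conservative among suitably regular predictors. This is in the spirit of Hoeffding (1965). The theory has been extended to other decay rates (Bennouna and Van Parys 2021), dependent data (Sutter et al. 2024), richer loss classes (Liu et al. 2023), and heavy tails (Van Parys and Zwart 2025). Salač et al. (2025) obtain a soft, penalized rule from a large deviations criterion. The optimality statements in these papers are asymptotic. Ours hold for each $n$, each confidence requirement, and all loss levels together, with no regularity imposed on the competing rule. In exchange, they hold with high probability and not on every data set. Li et al. (2024) give finite-sample guarantees for the related robust satisficing model, but do not show that the model is necessary.

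For the safety direction, asymptotic calibration of divergence balls is due to Owen (1990), Lam (2019), and Duchi et al. (2021). Bounds that do not deteriorate with $n$ were obtained by Agrawal (2020) for finite alphabets and by Ming et al. (2026) for a single payoff. The latter is sharper than our bound in that case. We credit further ideas where they are used.

Our results have three main limitations. Observations are independent and identically distributed. The characterization is informative only when $t$ exceeds a multiple of $d\log(2+m+d+t)$, although Proposition 2.2 shows that some such dependence on $d$ and $m$ is unavoidable. For concave payoffs, the target, or a finite list of targets, must be fixed in advance.

The paper is organized as follows. In §2 we define safety, state the characterization, and prove that soft robustness is necessary. In §3 we prove the matching probability guarantees. In §4 we apply the results to asset allocation.

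## 2. The Data-Driven Soft Robust Approach

In this section we set up the model and record two facts about relative entropy. We then prove the central result and its counterpart for concave payoffs.

### 2.1. Preliminaries

The parameter $u$ takes values in a Borel subset $U$ of a Euclidean space, and decisions lie in a set $X$.¹ We consider two settings.

**(A) Affine payoffs.** Here $U\subseteq\mathbb R^d$ and $\operatorname{conv}U=\{u: a_j(u)\ge0,\ j=1,\dots,m\}$ for affine functions $a_j$. Each $f(x,\cdot)$ is affine and bounded below on $U$. The set $X$ need not be convex or bounded. The class $\mathcal P$ consists of all distributions on $U$ with finite mean.

**(C) Concave payoffs.** Here $X$ is a compact convex subset of a Banach space, $f$ is bounded, and each $f(\cdot,u)$ is concave and continuous. The class $\mathcal P$ consists of all distributions on $U$.

Write $F_Q(x)=\mathbb E_Q[f(x,u)]$. A *rule* maps a sample $u_1,\dots,u_n$, possibly with independent randomization, to a decision $\hat x\in X$. It may also abstain. Events concerning $\hat x$ are understood to include the condition that the rule does not abstain. We write $\Pr_Q$ for probability when the sample is drawn independently from $Q$.

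**Definition 2.1.** A rule is *$t$-safe*, for a function $t:[0,\infty)\to\mathbb R$, if

$$\Pr\nolimits_Q\{F_Q(\hat x)<-z\}\le e^{-t(z)}\qquad\forall Q\in\mathcal P,\ z\ge0.$$

Let $\hat P$ be the empirical distribution, and put

$$I(Q)=n\sum_{u:\,\hat P\{u\}>0}\hat P\{u\}\log\frac{\hat P\{u\}}{Q\{u\}}.$$

This is $n$ times the relative entropy of $\hat P$ with respect to $Q$, and it is convex in $Q$.²

**Definition 2.2.** A *profile* is a continuous, concave, nondecreasing function $s:[0,\infty)\to[0,\infty)$. Its *soft robust feasible set* is

$$\hat X(s)=\{x\in X:\ F_Q(x)\ge-z\ \text{ for all } z\ge0\text{ and } Q\in\mathcal P\text{ with } I(Q)\le s(z)\}.$$

**Example 2.1 (Three forms of robustness).** A constant profile gives standard robustness. The profile $s(z)=n\gamma\min(z,\delta)$ gives soft robustness at level $\delta$. The profile $s(z)=s_0+n\gamma z$ gives the comprehensive robustness of Ben-Tal et al. (2010).

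**Example 2.2 (Performance certificates).** Suppose a rule reports a decision $x$ and a lower bound $v$ on its expected payoff. Treat $(x,v)$ as the decision, with payoff $f(x,u)-v$. For constant $t$, safety bounds the probability of out-of-sample disappointment studied by Van Parys et al. (2021).

We will use two reductions. First, we may assume that a rule ignores the order of the sample. Permuting the sample at random beforehand does not change the joint law of $(\hat P,\hat x)$.

Second, countably many loss levels suffice. Let $z_k=\min\{z:s(z)\ge s(0)+k\}$ for those integers $k\ge0$ for which this set is nonempty. Then

$$s(z_k)\ge k,\quad\text{and every } z\ge0\text{ has a } k\text{ with } z_k\le z\text{ and } s(z)\le s(z_k)+1. \tag{3}$$

### 2.2. Relative Entropy

Jensen's inequality gives, for every function $w\ge0$ and every $Q$ with $I(Q)<\infty$,

$$\sum_{i=1}^n\log w(u_i)\le I(Q)+n\log\mathbb E_Q[w]. \tag{4}$$

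It also gives

$$Q\ge\sum_{i=1}^n q_i\delta_{u_i}\quad\Longrightarrow\quad I(Q)\le-\sum_{i=1}^n\log(nq_i). \tag{5}$$

The first lemma is the duality of Honda and Takemura (2010). We prove it in the form that we need.

**Lemma 2.1.** *Let $\varphi:U\to\mathbb R$ have finite infimum $\varphi_*<0$. Let $\kappa$ maximize $\sum_i\log(1+\kappa\varphi(u_i))$ over $[0,1/|\varphi_*|]$, and put $y_i=1/(1+\kappa\varphi(u_i))$. Then*

$$\sum_i y_i\le n,\qquad \sum_i y_i\varphi(u_i)+\Big(n-\sum_i y_i\Big)\varphi_*\le0,$$

*and the maximum value $-\sum_i\log y_i$ equals $\inf\{I(Q):\mathbb E_Q[\varphi]<0\}$.*

**Proof.** The derivative at the maximizer is $\Delta=\sum_i y_i\varphi(u_i)$, and $n-\sum_i y_i=\kappa\Delta$. We have $\Delta\le0$ if $\kappa=0$, $\Delta=0$ at an interior maximizer, and $\Delta\ge0$ if $\kappa=1/|\varphi_*|$. Both inequalities follow in each case.

By (4), the maximum is at most the stated infimum. For the converse, put mass $(1-\varepsilon)y_i/n$ at each $u_i$, and put the remaining mass at a point where $\varphi$ is sufficiently close to $\varphi_*$. The resulting expectation of $\varphi$ is negative. Apply (5) and let $\varepsilon\to0$. □

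The second lemma takes the place of a large deviations lower bound. Its proof uses the optimality condition for the reverse information projection (Li 1999, Larsson et al. 2025).

**Lemma 2.2.** *Let $\mathcal N$ be a nonempty convex set of distributions on $U$, and let $r\ge0$. Let $\psi:U^n\to[0,1]$ be symmetric and vanish unless $I(Q)\le r$ for some $Q\in\mathcal N$. If a sample consists of $k$ fixed points and $n-k$ independent draws from any distribution $P$, then*

$$\mathbb E[\psi]\le e^{r+k}\sup_{Q\in\mathcal N}\mathbb E_{Q^n}[\psi].$$

**Proof.** First let $k=0$ and let $P$ have finite support. Let $J$ be the set of atoms of $P$ charged by some member of $\mathcal N$, and let $p_j$ be their masses under $P$. The function $\psi$ vanishes on samples containing any other atom of $P$, so we may assume $J\ne\emptyset$.

The vectors $(Q\{j\})_{j\in J}$ with $Q\in\mathcal N$ form a bounded convex set that contains a positive vector. Let $q^*$ maximize $\sum_{j\in J}p_j\log q_j$ over its closure. Define $w(j)=p_j/q_j^*$ on $J$ and $w=0$ elsewhere. The first-order condition gives $\mathbb E_Q[w]\le1$ for all $Q\in\mathcal N$. By (4), $\prod_i w(u_i)\le e^r$ wherever $\psi>0$. Hence

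$$\mathbb E_{P^n}[\psi]\le e^r\sum_{(u_1,\dots,u_n)\in J^n}\psi(u_1,\dots,u_n)\prod_i q^*_{u_i}\le e^r\sup_{Q\in\mathcal N}\mathbb E_{Q^n}[\psi].$$

The last step uses continuity of the sum in $q^*$.

For general $P$, draw $M$ independent points from $P$ and apply the finite case to their empirical distribution. Unconditionally, $n$ draws from that distribution have a law within total variation distance $n^2/M$ of $P^n$. Let $M\to\infty$.

For $k>0$, apply the case $k=0$ to the mixture that gives weight $1/n$ to each fixed point and weight $1-k/n$ to $P$. In $n$ draws from this mixture, each of the first $k$ components is selected exactly once with probability

$$\frac{n!}{(n-k)!\,n^k}\Big(1-\frac kn\Big)^{n-k}=\prod_{j=n-k+1}^n\Big(1-\frac1j\Big)^{j-1}\ge e^{-k}.$$

Conditional on that event, the sample has the required law up to order. □

### 2.3. Safety and Soft Robustness

We can now state the characterization. Throughout, $C$ denotes a universal constant whose value may change between occurrences.

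**Theorem 2.1.** *In setting* (A), *the following hold for every $n\ge1$ and every profile $s$.*

(a) *Let $\eta\in(0,1)$. Suppose a rule is $t$-safe, where $t\ge0$ and*

$$s(z)\le t(z)-\log\frac1\eta-Cd\log\big(2+m+d+t(z)\big)\qquad\forall z\ge0. \tag{6}$$

*Then $\Pr_P\{\hat x\notin\hat X(s)\}\le\eta$ for every $P\in\mathcal P$.*

(b) *For every $P\in\mathcal P$ and $z\ge0$,*

$$\Pr\nolimits_P\{F_P(x)<-z\text{ for some }x\in\hat X(s)\}\le\exp\Big(-s(z)+d\log\Big(e+\frac{e\,s(z)}d\Big)\Big).$$

*In particular, every rule that selects from $\hat X(s)$ is safe with exponent $s-d\log(e+es/d)$.*

Part (b) is proved in §3. Part (a) rests on the following statement about a single loss level.

**Proposition 2.1.** *In setting* (A), *suppose a rule returns an affine function $\hat\varphi$, bounded below on $U$, such that $\Pr_Q\{\mathbb E_Q[\hat\varphi]<0\}\le\beta$ for all $Q\in\mathcal P$. Let $r,\tau\ge0$ and $\Lambda=2+m+d+r+\tau$. Then for every $P\in\mathcal P$,*

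$$\Pr\nolimits_P\{\mathbb E_Q[\hat\varphi]<0\text{ for some }Q\text{ with }I(Q)\le r\}\le e^{-\tau}+\Lambda^{Cd}e^r\beta .$$

Lemma 2.2 controls the distributions $Q$ that share one fixed mean. The difficulty is that the offending mean depends on the sample, and under heavy tails it can range over arbitrarily many scales. We show that a small amount of discrete information, together with fewer than $2(d+1)$ observations, locates it accurately enough. Conditioning on a few decisive observations is an idea from scenario optimization (Campi and Garatti 2008).

**Proof.** Put $D=d+1$ and $a_0\equiv1$. Call the event in the proposition a *violation*. Vector norms are Euclidean.

*Step 1: Worst-case weights.* The polyhedron $\operatorname{conv}U$ has at most $(m+1)^d$ minimal faces, and each contains a point of $U$. Fix one such point in each minimal face.

When a violation occurs, $\hat\varphi$ attains its negative minimum at one of these points, which we call $u_0$. Apply Lemma 2.1 to $\hat\varphi$. It gives an affine function $h=1+\kappa\hat\varphi$, nonnegative on $U$, and weights $y_i=1/h(u_i)$ for $1\le i\le n$. Put $y_0=n+1-\sum_{i\ge1}y_i\ge1$. Then

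$$\sum_{i=0}^n y_i=n+1,\qquad\sum_{i=0}^n y_i\hat\varphi(u_i)<0,\qquad-\sum_{i=1}^n\log y_i\le r. \tag{7}$$

The last inequality can be written as

$$(y_0-1)+\sum_{i\ge1}(y_i-1-\log y_i)\le r,$$

in which every term is nonnegative. Thus $y_0-1\le r$ and $h(u_i)\le e^{r+1}$. Since $y-1-\log y\ge(\sqrt y-1)^2$, we also have $\sum_{i\ge1}(y_i-1)^2\le r(2+\sqrt r)^2$. Consequently,

$$\sum_{i=0}^n(y_i-1)^2\le4(r+1)^2. \tag{8}$$

*Step 2: The type of a violation.* By the affine Farkas lemma and Carathéodory's theorem, $h=\sum_{j=0}^m b_ja_j$ with $b_j\ge0$ and at most $D$ nonzero coefficients. Let

$$M_j=\max_{1\le i\le n}a_j(u_i),\qquad J=\{j:b_jM_j\ge2\}.$$

For $j\in J$, choose the integer $\alpha_j\ge0$ with $2^{\alpha_j+1}\le b_jM_j<2^{\alpha_j+2}$. Since $b_jM_j\le e^{r+1}$, we have $\alpha_j\le2r+1$.

Call $(u_0,J,(\alpha_j)_{j\in J})$ a *type* of the violation. Types belong to a deterministic list of size

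$$\Theta\le(m+1)^d\big(1+(m+1)(2r+2)\big)^D\le\Lambda^{Cd}.$$

For any type on the list and any sample, define

$$g(u)=\frac1{\max\{1,\ \max_{j\in J}2^{\alpha_j}a_j(u)/M_j\}},$$

omitting indices with $M_j=0$. Put $g_i=g(u_i)$ for $i\ge1$, and put $g_0=1$.

Suppose a violation of this type occurs, and let $i\ge1$. Then $b_ja_j(u_i)\le4/g_i$ for every $j$, so $y_i\ge g_i/(4D)$. If $g_i<1$, then $1/g_i\le h(u_i)/2$, so $y_i\le y_i/g_i\le1/2$. In all cases $|y_i/g_i-1|\le|y_i-1|$. Together with (8), this gives

$$y_i\ge\frac{g_i}{4D}\quad(0\le i\le n),\qquad\sum_{i=0}^n\Big(\frac{y_i}{g_i}-1\Big)^2\le4(r+1)^2. \tag{9}$$

We now fix a type. Steps 3 and 4 concern the sample alone and do not assume a violation.

*Step 3: Pivots.* Attach independent uniform labels to the observations and use them to break ties. For each $j\in J$, select an observation that maximizes $a_j$. These observations determine $g$.

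Next run Gaussian elimination with partial pivoting on the vectors $v^0(u)=g(u)(u-u_0)$. For $c=1,\dots,d$, select an observation that maximizes $|v_c^{c-1}(u)|$. If the maximum is zero, put $v^c=v^{c-1}$. Otherwise, let $w^c$ be the value of $v^{c-1}$ at the selected observation, and put

$$\ell_c(u)=v_c^{c-1}(u)/w_c^c,\qquad v^c(u)=v^{c-1}(u)-\ell_c(u)w^c.$$

Let $\rho\le d$ be the number of steps with nonzero maximum. Sums over $c$ below run over those steps. Every $u\in U$ that exceeds none of the selected maxima satisfies

$$g(u)(u-u_0)=\sum_c\ell_c(u)w^c,\qquad|\ell_c(u)|\le1. \tag{10}$$

Call all the selected observations *pivots*. There are fewer than $2D$ of them.

Conditional on the indices and labeled values of the pivots, the other observations are independent and identically distributed. Indeed, the conditioning only requires each of them to beat none of the pivots in the respective comparisons. This confines each to the same set, which is determined by the pivots.

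Define vectors in $[-1,1]^{\rho+1}$, with first coordinate indexed by $0$, and their Gram matrix:

$$L_0=(1,0),\qquad L_i=(g_i,\ell(u_i))\quad(i\ge1),\qquad G=\sum_{i=0}^nL_iL_i'.$$

The vector $L_0$ and the vectors of the $\rho$ pivots that define the $w^c$ form a triangular matrix with unit diagonal. Their contribution $G_0$ to $G$ therefore satisfies $G_0\preceq G$, $\det G_0=1$, and $\operatorname{tr}G_0\le(\rho+1)D$. For every $K>0$ it follows that

$$\frac{\det(G+K\,\mathrm{Id})}{\det G}=\det(\mathrm{Id}+KG^{-1})\le\det(\mathrm{Id}+KG_0^{-1})=\det(G_0+K\,\mathrm{Id})\le(K+D)^D. \tag{11}$$

*Step 4: Concentration given the pivots.* Set $K=11D^3\big(\tau+\log(4D^2\Theta)\big)$, so that $D\le K\le\Lambda^C$. Define

$$H=K\,\mathrm{Id}+\mathbb E[G\mid\text{pivots}],\qquad\bar p=\mathbb E\Big[\sum_{i=0}^nL_i\ \Big|\ \text{pivots}\Big].$$

The vectors $Z_i=H^{-1/2}L_i$ satisfy $\|Z_i\|^2\le D/K$ and $\sum_i\mathbb E[Z_iZ_i'\mid\text{pivots}]\preceq\mathrm{Id}$. Apply Bernstein's inequality conditionally on the pivots.

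- Each entry of $\sum_iZ_iZ_i'$ has variance at most $D/K$ and centered summands bounded by $2D/K$. It deviates from its mean by more than $1/(2D)$ with probability at most $2e^{-K/(11D^3)}$.
- Each entry of $\sum_iZ_i$ has variance at most $1$ and centered summands bounded by $2$. It deviates from its mean by more than $K$ with probability at most $2e^{-3K/10}$.

Outside an event of probability at most $4D^2e^{-K/(11D^3)}=e^{-\tau}/\Theta$, we thus have

$$\tfrac12H\preceq G+K\,\mathrm{Id}\preceq2H,\qquad\Big\|H^{-1/2}\Big(\sum_{i=0}^nL_i-\bar p\Big)\Big\|\le DK. \tag{12}$$

*Step 5: A violation produces many offending means.* For a positive definite matrix $A$, let $\mathcal E(A)=\{p:p'A^{-1}p\le1\}$. Its section by $\{p_0=0\}$ has volume $(\det A/A_{00})^{1/2}$ times that of the $\rho$-dimensional unit ball, and parallel sections are no larger. Also, $\mathcal E(G)=\{\sum_i\xi_iL_i:\|\xi\|\le1\}$.

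Put $R=3r+4+DK$, and define

$$\mathcal S=\{p\in\bar p+R\,\mathcal E(H):p_0=n+1\},\qquad\mu(p)=u_0+\frac1{n+1}\sum_cp_cw^c.$$

Both depend only on the type and the pivots. Let $\nu$ be the uniform distribution on $\mathcal S$.³ For $p\in\mathcal S$, let $A_p$ be the event that

$$\hat\varphi(\mu(p))<0\quad\text{and some }Q\in\mathcal P\text{ with mean }\mu(p)\text{ has }I(Q)\le r+2.$$

We claim that if (12) holds and a violation of the fixed type occurs, then

$$\nu\{p:A_p\text{ occurs}\}\ge\Lambda^{-Cd}. \tag{13}$$

To prove this, let $p^*=\sum_{i=0}^n(y_i/g_i)L_i$ and $\varepsilon=1/(8D(r+2))$. Consider

$$\mathcal B=p^*+\varepsilon\big(\mathcal E(G)\cap\{p_0=0\}\big).$$

By (9), $p^*-\sum_iL_i\in2(r+1)\mathcal E(G)$. Since $p_0^*=n+1$, (12) shows that $\mathcal B\subseteq\mathcal S$.

Every $p\in\mathcal B$ has the form $p^*+\sum_i\xi_iL_i$ with $\|\xi\|\le\varepsilon$ and $\sum_i\xi_ig_i=0$. Put $\zeta_i=\xi_ig_i/y_i$. Then $\sum_i\zeta_iy_i=0$, and $\|\zeta\|\le1/(2r+4)$ by (9). By (10), the probability measure

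$$Q_p=\frac1{n+1}\sum_{i=0}^ny_i(1+\zeta_i)\delta_{u_i}$$

has mean $\mu(p)$. Using (8), we obtain

$$-\sum_{i=1}^n\log(1+\zeta_i)\le-\sum_{i=1}^n\zeta_i+\|\zeta\|^2=\zeta_0+\sum_{i=0}^n\zeta_i(y_i-1)+\|\zeta\|^2\le(2r+4)\|\zeta\|\le1.$$

Hence (5) and (7) give $I(Q_p)\le r+1+n\log(1+1/n)\le r+2$.

By (7), $\hat\varphi(\mu(p^*))<0$. The set $\mathcal B$ is symmetric about $p^*$ and $\hat\varphi\circ\mu$ is affine. So $A_p$ occurs on at least half of $\mathcal B$ by volume. By (11) and (12), the left side of (13) is at least

$$\frac12\Big(\frac\varepsilon R\Big)^\rho\Big(\frac{\det G}{\det H}\cdot\frac{H_{00}}{G_{00}}\Big)^{1/2}\ge\frac12\Big(\frac\varepsilon R\Big)^d\big(2^{D+1}(K+D)^D\big)^{-1/2}\ge\Lambda^{-Cd}.$$

This proves the claim.

*Step 6: Change of measure.* Condition on the pivots and fix $p\in\mathcal S$. The distributions with mean $\mu(p)$ form a convex set. If it is empty, $A_p$ cannot occur. Otherwise, under each of its members the event $\hat\varphi(\mu(p))<0$ has probability at most $\beta$.

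Apply Lemma 2.2 with the pivots as the fixed points, and with $\psi$ equal to the probability of $A_p$ given the sample. This yields

$$\Pr\nolimits_P\{A_p\mid\text{pivots}\}\le e^{r+2+2D}\beta.$$

Integrate with respect to $\nu$, and use (13) and Markov's inequality. The probability that (12) holds and a violation of the fixed type occurs is at most $\Lambda^{Cd}e^r\beta$. Adding the probability that (12) fails and summing over the $\Theta$ types completes the proof. □

**Proof of Theorem 2.1(a).** If $\hat x\notin\hat X(s)$, then by (3) there are $k$ and $Q$ with $I(Q)\le s(z_k)+1$ and $F_Q(\hat x)+z_k<0$. For each $k$, apply Proposition 2.1 with

$$\hat\varphi=f(\hat x,\cdot)+z_k,\quad\beta=e^{-t(z_k)},\quad r=s(z_k)+1,\quad\tau=\log\frac{4(1+k)^2}\eta,$$

taking $\hat\varphi=0$ when the rule abstains.

By (3) and (6), each of $k$, $s(z_k)$, and $\log(1/\eta)$ is at most $t(z_k)$. Thus $\Lambda\le C(2+m+d+t(z_k))$. If the constant in (6) is large enough, each of the two terms in Proposition 2.1 is at most $\eta/(4(1+k)^2)$. Their sum over $k$ is less than $\eta$. □

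The dependence on $d$ and $m$ cannot be removed from part (a).

**Proposition 2.2.** *Let $\Pi\subset\mathbb R^{d-1}$ be a polytope with $k$ vertices, and let $U=\{(v,vp):0\le v\le1,\ p\in\Pi\}$. There are linear payoffs, a $(\log k)$-safe rule, and a distribution $P$ such that $\Pr_P\{\hat x\notin\hat X(s)\}=1$ for every $n$ and every profile with $s(0)>0$.*

**Proof.** For each vertex $j$, choose an affine function $\chi_j$ that is negative at that vertex, in such a way that the sets $\Pi\cap\{\chi_j<0\}$ are disjoint. Let $f(j,(v,vp))=v\chi_j(p)$, and let the rule choose $j$ uniformly at random.

Every distribution has its mean in $U$, so at most one decision has negative expected payoff. The rule is therefore $(\log k)$-safe. Under $P=\delta_0$ all observed payoffs vanish. Moving a small mass to the point of $U$ with $v=1$ and $p$ equal to vertex $j$ shows that $j\notin\hat X(s)$. □

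Taking $\Pi$ to be a cube forces a gap of order $d$ between $s$ and $t$. A product of polygons forces a gap of order $d\log(m/d)$. Polygons with $k\to\infty$ show that no bound in terms of dimension alone is possible, even when $d=3$.

### 2.4. Conservatism for Concave Payoffs

The rule in Proposition 2.2 is safe only because it randomizes. When payoffs are concave, this freedom gives it essentially no advantage in reaching a convex target.

**Theorem 2.2.** *In setting* (C), *let $s$ be a profile and let $\eta\in(0,1)$. Suppose a rule is $t$-safe with*

$$t\ge s+2\log(1+s)+\log(5/\eta).$$

*Then for every $n$, every $P$, and every closed convex set $Y\subseteq X$,*

$$\Pr\nolimits_P\{\hat x\in Y\text{ and }Y\cap\hat X(s)=\emptyset\}\le\eta.$$

*If $s$ is constant, the condition $t(0)\ge s+\log(1/\eta)$ suffices.*

**Proof.** Suppose $Y$ is nonempty and misses $\hat X(s)$. By compactness, there are finitely many pairs $(Q_j,z^j)$ with $I(Q_j)\le s(z^j)$ and

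$$\max_{x\in Y}\min_j\big(F_{Q_j}(x)+z^j\big)<0.$$

By the minimax theorem, some convex combination $(Q,z)$ of these pairs satisfies $\max_YF_Q<-z$. Convexity of $I$ and concavity of $s$ give $I(Q)\le s(z)$. This reduction to a single level is the idea behind Proposition 2.1 of Ben-Tal et al. (2010).

By (3), there is then a $k$ for which the convex set

$$\mathcal N_k=\{Q:\max\nolimits_YF_Q<-z_k\}$$

contains a distribution with $I(Q)\le s(z_k)+1$. Safety gives $\Pr_Q\{\hat x\in Y\}\le e^{-t(z_k)}$ for every $Q\in\mathcal N_k$. By Lemma 2.2, with no fixed points, the probability in the theorem is at most

$$\sum_ke^{s(z_k)+1-t(z_k)}\le\frac{e\eta}5\sum_{k\ge0}\frac1{(1+k)^2}<\eta.$$

For constant $s$, only $\mathcal N_0$ is needed, and the radius is $s$ itself. □

For a continuous concave objective, take $Y$ to be a superlevel set. The theorem then says that the soft robust optimal value stochastically dominates the objective value of the rule, up to $\eta$ in probability. The dimension of $X$ plays no role.

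## 3. Probability Guarantees for Soft Robust Solutions

We now show that soft robust decisions are safe. Both settings are handled by one moment inequality. Its proof combines the shrinking argument for universal portfolios (Cover 1991, Blum and Kalai 1999) with a prior fitted to a random subsample, as in the intrinsic Bayes factors of Berger and Pericchi (1996). It is also related to the localization method of Catoni (2007).

**Lemma 3.1.** *Let $\mathcal K$ be a compact convex set of dimension at most $D$, with Lebesgue measure on its affine hull. Let $\ell(b)$ and $w(b,u)\ge0$ be continuous and concave in $b\in\mathcal K$. Assume that $\omega(b)=\mathbb E_P[w(b,u)]$ is positive and finite on the relative interior of $\mathcal K$. Put*

$$W(b)=e^{\ell(b)}\prod_{i=1}^nw(b,u_i),\qquad W^*=\max_{\mathcal K}W.$$

*When $W^*>0$, let $\pi$ be the distribution with density proportional to $W$. Then for $0<\lambda<1$,*

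$$\mathbb E_{P^n}\Big[\mathbf 1\{W^*>0\}\int\Big(\frac{W^*}{e^{\ell(b)}\omega(b)^n}\Big)^\lambda\pi(db)\Big]\le(1-\lambda)^{-D}.$$

**Proof.** Put $\theta=1-\lambda$ and $Z=\int W$. For $S\subseteq\{1,\dots,n\}$, define

$$W_S(b)=e^{\theta\ell(b)}\prod_{i\in S}w(b,u_i),\qquad Z_S=\int W_S,\qquad N_S=\int W_S(b)\prod_{i\notin S}\frac{w(b,u_i)}{\omega(b)}\,db.$$

Conditioning on the observations in $S$ gives $\mathbb E[N_S/Z_S]\le1$, where $0/0=0$.

Now fix a sample with $W^*>0$, and let $b^*$ maximize $W$. Let $S$ contain each index independently with probability $\theta$, and write $\mathbb E_S$ for the average over $S$. By concavity,

$$\mathbb E_S\frac{W_S(b)}{W_S(b^*)}=e^{\theta(\ell(b)-\ell(b^*))}\prod_i\Big(\lambda+\theta\frac{w(b,u_i)}{w(b^*,u_i)}\Big)\le\frac{W(\lambda b^*+\theta b)}{W^*}.$$

Integrating and changing variables gives $\mathbb E_S[Z_S/W_S(b^*)]\le\theta^{-D}Z/W^*$. Since $\mathbb E_S\log W_S(b^*)=\theta\log W^*$, Jensen's inequality yields

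$$\mathbb E_S\log Z_S\le\log(\theta^{-D}Z)-\lambda\log W^*.$$

Hölder's inequality gives

$$\mathbb E_S\log N_S\ge\log\int W(b)\big(e^{\ell(b)}\omega(b)^n\big)^{-\lambda}db.$$

Subtracting these bounds and applying Jensen's inequality once more, we obtain

$$\mathbb E_S\frac{N_S}{Z_S}\ge\theta^D\int\Big(\frac{W^*}{e^{\ell(b)}\omega(b)^n}\Big)^\lambda\pi(db).$$

Take expectations over the sample. □

The choice $\lambda=r/(r+D)$ shows that, for $r\ge0$,

$$\inf_{0<\lambda<1}e^{-\lambda r}(1-\lambda)^{-D}\le\exp\big(-r+D\log(e+er/D)\big). \tag{14}$$

**Proof of Theorem 2.1(b).** Let $\mu$ be the mean of $P$. Put $w(b,u)=1+b'(u-\mu)$ and $\ell=0$, so that $\omega=1$. Let $\mathcal K$ be the set of $b\in\mathbb R^d$ for which $w(b,\cdot)\ge0$ on $U$. Apply Lemma 3.1 to the intersections of $\mathcal K$ with increasing closed balls. By monotone convergence,

$$\mathbb E\big[(\sup\nolimits_{\mathcal K}W)^\lambda\big]\le(1-\lambda)^{-d}.$$

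Suppose $x\in\hat X(s)$ and $F_P(x)<-z$. The function $\varphi=f(x,\cdot)-F_P(x)$ is linear in $u-\mu$, and $\mathbb E_Q[\varphi]>0$ whenever $I(Q)\le s(z)$.

If $\inf_U\varphi<0$, Lemma 2.1 gives $\sup_{\mathcal K}W\ge e^{s(z)}$. Otherwise, $1+\kappa\varphi$ is nonnegative on $U$ for all $\kappa\ge0$. Since $\mathbb E_{\hat P}[\varphi]>0$, the supremum is then infinite. Markov's inequality gives

$$\Pr\nolimits_P\{F_P(x)<-z\text{ for some }x\in\hat X(s)\}\le e^{-\lambda s(z)}(1-\lambda)^{-d}, \tag{15}$$

and (14) completes the proof. □

**Remark 3.1.** A loss of order $d$ is needed here as well. Let $U$ consist of $d+1$ affinely independent points, allow all affine payoffs, and let $s$ be constant. By separation, $\hat X(s)$ contains a decision with negative mean exactly when $I(P)>s$. For $P$ of full support, $2I(P)$ converges in law to $\chi^2_d$ (Wilks 1938).

For bounded concave payoffs, uniform convergence can fail even with two decision variables (Feldman 2016). We therefore do not certify the whole feasible set. Instead, we produce one safe decision by averaging over the variables of the dual soft robust problem.

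**Theorem 3.1.** *In setting* (C), *let $X\subseteq\mathbb R^d$. Fix a profile $s$ and a nonempty closed convex set $Y\subseteq X$. There is a rule that returns a point of $Y$ whenever $Y\cap\hat X(s)\ne\emptyset$, and that is safe with exponent*

$$s-(d+2)\log\Big(e+\frac{es}{d+2}\Big).$$

*Under every $P$, its probability of returning a point of $Y$ is at least that of any rule satisfying the hypothesis of Theorem 2.2, less $\eta$.*

**Proof.** The last assertion follows from the first and Theorem 2.2. If some $x\in Y$ has $f(x,\cdot)\ge0$ on $U$, the rule always returns it. Otherwise, by compactness and upper semicontinuity, there is $\varepsilon>0$ such that $\inf_uf(x,u)\le-\varepsilon$ for all $x\in Y$. Let $B=\sup|f|$.

For $b=(\kappa,\kappa x,c)$ with $\kappa\ge0$, $x\in Y$, and $c\in\mathbb R$, define

$$w(b,u)=1+\kappa f(x,u)-c,\qquad\sigma(\kappa)=\max_{0\le z\le B}\big(s(z)-n\kappa z\big),\qquad\ell(b)=nc-\sigma(\kappa).$$

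Both $w$ and $\ell$ are continuous and concave in $b$. Call $b$ *admissible* if $w(b,\cdot)\ge0$ on $U$. Admissibility implies $\kappa\varepsilon\le1-c$, and hence

$$W(b)\le\big(e^c(1-c)(1+B/\varepsilon)\big)^n.$$

Choose a deterministic $c_0<0$ such that this bound is below $1/2$ for $c<c_0$. Let $\mathcal K$ be the set of admissible $b$ with $c\ge c_0$. It is compact and convex, has dimension at most $d+2$, and contains $0$. Since $\omega$ is concave and nonnegative with $\omega(0)=1$, Lemma 3.1 applies.

The rule abstains if $W^*<1$. Otherwise, it computes the mean $\bar b=(\bar\kappa,\bar\kappa\bar x,\bar c)$ of $\pi$ and returns $\bar x\in Y$. Here $\bar\kappa>0$, because $\mathcal K$ contains points with $\kappa>0$.

*The rule returns a decision when required.* Let $x\in Y\cap\hat X(s)$. For $z\in[0,B]$ and admissible $(\kappa,c)$ with all $w(b,u_i)>0$, put

$$\Phi(z;\kappa,c)=nc+\sum_i\log w(b,u_i)+n\kappa z-s(z).$$

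We claim that $\sup_{\kappa,c}\Phi\ge0$ for each $z$. Let $z_x=-\inf_uf(x,u)>0$.

- For $z<z_x$, take $c=-\kappa z$ and apply Lemma 2.1 to $f(x,\cdot)+z$.
- For $z>z_x$, the same choice of $c$ gives an infinite supremum as $\kappa\to\infty$.
- For $z=z_x$, use the continuity of $s$ and the fact that $\sup_{\kappa,c}\Phi+s(z)$ is nondecreasing in $z$.

The function $\Phi$ is continuous, convex in $z$ on a compact interval, and concave in $(\kappa,c)$. The minimax theorem gives $\sup_{\kappa,c}\min_z\Phi\ge0$. Since $\min_z\Phi=\log W(b)$, we conclude that $W^*\ge1$.

*The rule is safe.* The function $\Gamma(b)=\sigma(\kappa)-n\kappa F_P(x)$ is convex in $b$. From $\omega(b)\le e^{\kappa F_P(x)-c}$ we obtain $e^{\ell(b)}\omega(b)^n\le e^{-\Gamma(b)}$. Lemma 3.1 and Jensen's inequality give

$$\mathbb E\big[\mathbf 1\{W^*\ge1\}\,e^{\lambda\Gamma(\bar b)}\big]\le(1-\lambda)^{-(d+2)}.$$

If $F_P(\bar x)<-z$, then $z\le B$ and $\Gamma(\bar b)\ge\sigma(\bar\kappa)+n\bar\kappa z\ge s(z)$. Markov's inequality and (14) complete the proof. □

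To optimize a continuous concave objective, one may run this rule on $M$ prespecified superlevel sets and keep the best decision returned. By a union bound, this reduces the safety exponent by $\log M$.

## 4. Applications

We return to asset allocation. We first interpret the characterization and then compare soft and standard robustness under a common safety requirement.

### 4.1. Asset Allocation

Let $u$ be the vector of net returns of $d$ assets, and let $f(x,u)=u'x$. Setting (A) covers long-only portfolios with $U=[-1,\infty)^d$ and $m=d$. It also covers defaultable bonds, with short positions allowed, where $U=\prod_j\{-1,r_j\}$ and $m=2d$. In both cases safety is required under arbitrary dependence among the assets.

Consider the data-driven soft robust problem

$$\max\{\mathbb E_{\hat P}[u'x]:x\in\hat X(s)\}. \tag{16}$$

By Theorem 2.1(b), its solution is safe, and it remains so if the objective is changed or further constraints are added after seeing the data.

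Now take any other formulation, based for example on Wasserstein balls, moment sets, or a convex risk measure. Suppose it has been calibrated so that every selection from its feasible set is $t$-safe, with $t$ satisfying (6). Apply Theorem 2.1(a) to a selection that picks a point outside $\hat X(s)$ whenever there is one. It follows that, with probability at least $1-\eta$, the *entire* feasible set of that formulation lies inside $\hat X(s)$.

The safety exponents in this comparison need differ only by $\log(1/\eta)+O(d\log(2+d+t))$. In this sense, (16) has the least conservative safe feasible set. The statement concerns the constraint. It does not assert that the empirical mean is the best objective for choosing within that set.

### 4.2. The Out-of-Sample Benefit of Soft Robustness

Consider cash and one risky asset, with $U=\{-1,1\}$, exposure $x\in[0,1]$, and $f(x,u)=xu$. Let $n$ be odd, so that the sample mean $\hat\mu$ is nonzero. Fix $t_0\ge0$ and $0<\gamma\le1$, and require safety with exponent $t(z)=t_0+n\gamma z$.

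**Proposition 4.1.** *Suppose the true mean return $\mu$ satisfies $0<\mu\le\gamma/8$.*

(a) *Let a rule maximize $\hat\mu x$ subject to* (1), *where $\mathcal Q$ depends on the data in an arbitrary way. If this rule is $t$-safe, its expected out-of-sample return is at most $\mu e^{-n\gamma^2/20}$.*

(b) *The solution of* (16) *with $s=2t+2\log2$ is $t$-safe. Its expected out-of-sample return is at least $\mu^2/\gamma-o(1)$ as $n\to\infty$.*

**Proof.** (a) The feasible set of (1) is $\{0\}$ or $[0,1]$, so $\hat x\in\{0,1\}$. Let $Q$ have mean $-\gamma/4$. Safety, with $z\uparrow\gamma/4$, gives $\Pr_Q\{\hat x=1\}\le e^{-n\gamma^2/4}$. Moreover,

$$\mathbb E_Q\Big[\Big(\frac{dP}{dQ}\Big)^2\Big]=1+\frac{(\mu+\gamma/4)^2}{1-\gamma^2/16}\le e^{3\gamma^2/20}.$$

The Cauchy–Schwarz inequality gives $\Pr_P\{\hat x=1\}\le e^{-n\gamma^2/20}$.

(b) Safety follows from (15) with $d=1$ and $\lambda=1/2$. Put $a=\hat\mu-\sqrt{2s(0)/n}$. By Pinsker's inequality, every $Q$ with $I(Q)\le s(z)$ has mean at least $a-2\sqrt{\gamma z}$. Therefore

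$$F_Q(x)+z\ge xa-2x\sqrt{\gamma z}+z\ge xa-\gamma x^2.$$

When $a>0$, the exposure $\min(1,a/\gamma)$ is feasible, and the solution of (16) is at least as large. Since $a\to\mu$ in probability and exposures are nonnegative, the claim follows. □

A standard robust constraint is unchanged when a position is scaled. It must therefore demand the same evidence for a small position as for the largest one. A soft robust constraint lets the position grow with the evidence, and Theorem 2.1 shows that, up to its logarithmic terms, no safe rule can let it grow faster.

## Endnotes

1. We take $X$ to be a Borel subset of a separable Banach space and $f$ to be jointly Borel. Rules, selections, and the function $\psi$ in Lemma 2.2 may be universally measurable. This covers the events defined through the existence of a distribution $Q$, which are analytic. In §4.1, the competing feasible set is assumed to have a Borel graph, so that the required selection exists.

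2. This divergence is the limit as $\pi\to1$ of the family $\phi_\pi$ in Example 2.2 of Ben-Tal et al. (2010), with $Q$ allowed to charge unobserved scenarios. That allowance is necessary. A model confined to the observed scenarios accepts an asset with a tiny, almost certain gain and a rare default, even when its mean is negative.

3. When $\rho=0$, volume means counting measure on a single point. If $\mathcal S$ has zero volume, the inclusion $\mathcal B\subseteq\mathcal S$ in Step 5 shows that (12) and a violation of the fixed type cannot occur together.
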